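# Lossless Linear Differential Inclusions for Contraction to Known Trajectories on Convex Domains in the $\ell_1$, $\ell_2$ and $\ell_\infty$ Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harapanahalli and Coogan bound the distance to a known trajectory of a nonlinear system using a linear differential inclusion (LDI) of mixed Jacobian matrices. Their logarithmic norm condition is only sufficient. We obtain conditions of the same form that are necessary and sufficient. For a continuously differentiable system on a convex domain with the known trajectory in its interior, and for any weighted $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, we construct an LDI that certifies exactly the best overshoot-free exponential rate in that norm. On bounded domains, its matrices are as close to the linearization along the known trajectory as the Jacobians are, up to a factor depending on the aspect ratio of the domain and, for $\ell_1$, on the dimension. In dimension at least two, no other $\ell_p$ norm has this property. For Lipschitz Jacobians on balls, we give a closed formula that is lossless in precisely the 2-uniformly convex norms. For $2<p<\infty$, it attains the optimal worst-case loss, of order $K^{-2/(p-2)}$, among inclusions of normalized radius $K$. On Euclidean balls, it also yields an exact linear matrix inequality for choosing an ellipsoidal norm.

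## I. Introduction

Contraction analysis estimates the distance between trajectories of a nonlinear system from derivatives of its vector field [2], [3]. In reachability and tracking, one trajectory is available in advance, and only the distance to it matters [4].

Let $x'$ be a known trajectory of $\dot x=f_t(x)$, and let $\varepsilon=x-x'$. Suppose that $\dot\varepsilon\in\mathcal A\varepsilon$ on a domain $X$, and that every matrix in $\mathcal A$ has logarithmic norm at most $c$. Then trajectories in $X$ satisfy

$$|x(t)-x'(t)|\le e^{c(t-t_0)}|x(t_0)-x'(t_0)|.\tag{1}$$

The classical choice of $\mathcal A$ is the closed convex hull of the Jacobians [5, Sec. 4.3]. The main theorem of Harapanahalli and Coogan [1, Thm. 2] uses *mixed Jacobians* instead, whose columns are evaluated along a coordinatewise path from $x'$ to $x$. On boxes, this is at least as good as the classical choice in the $\ell_1$ norm and for interval enclosures. In general, neither choice dominates the other. Later work on reachable and invariant sets uses the same inclusion [6], [7].

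This note asks when an LDI can be *lossless*, meaning that it certifies every rate $c$ for which (1) is true. We also control its *radius*, the largest distance of its matrices from $Df_t(x'(t))$. The Jacobian LDI has a radius $h$ that measures only the nonlinearity of the system. A replacement should have comparable radius, however large the linear part may be, since the radius determines the width of any enclosure of the matrix set. We prove the following.

1. In weighted $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, every $C^1$ system has a lossless LDI on every convex domain containing $x'$ in its interior. If the domain lies between balls of radii $r$ and $R$ about $x'$, the radius is $O(hR/r)$. The constant is absolute for $\ell_2$ and $\ell_\infty$, and depends on the dimension for $\ell_1$ (Theorem 3(i)).
2. For Lipschitz Jacobians on balls about $x'$, an explicit matrix is lossless if and only if the norm is 2-uniformly convex (Theorem 3(ii) and Proposition 1).
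3. On the domains of item 1, the loss can be made arbitrarily small in every norm if the radius is allowed to grow (Theorem 3(iii)). It cannot always be made zero (Example 2).
4. On balls in dimension at least two, we determine all $\ell_p$ norms that admit lossless LDIs of radius proportional to the nonlinearity. For $2<p<\infty$, we find the optimal worst-case order of the loss (Theorem 4).

The gain over [1] is unbounded. In Example 1, our condition gives the rate $-1$ on a disk of any radius $R$. The mixed Jacobian bound is at least $-1+R/\sqrt8$, in every norm and every basis.

The closest converse result is due to Davydov, Jafarpour and Bullo [8, Thm. 33]. They characterize (1) at an equilibrium by a scalar one-sided inequality, which we recall in Lemma 1. They list a factorization with bounded logarithmic norm as a sufficient condition only. Our contribution is the passage from the scalar inequality back to matrices. In the Euclidean norm, and without control of the radius, this passage is elementary and known in substance from linear-gradient representations [9] and dissipative mapping problems [10]. Freedom in the matrix representation of a vector field has also been used to improve sufficient conditions, through annihilators [11] and gauge optimization [12].

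Section II collects background. Section III constructs the linear inclusions for a fixed map. Section IV applies them to trajectories and proves the lower bounds. Section V treats ellipsoidal bounds.

## II. Preliminaries

### A. Notation

Fix a norm $|\cdot|$ on $\mathbb R^n$, with dual norm $|\cdot|_*$, induced matrix norm $\|\cdot\|$, and closed balls $B_r(x)$. The standard basis is $e_1,\dots,e_n$. A *weighted $\ell_p$ norm* is $x\mapsto|\Gamma x|_p$ with $\Gamma$ invertible. For $z\ne0$, put $N(z)=\{\xi:|\xi|_*=1,\ \xi^Tz=|z|\}$ and

$$[v,z]=\max_{\xi\in N(z)}\xi^Tv=\lim_{s\searrow0}\frac{|z+sv|-|z|}{s}.\tag{2}$$

This quantity is sublinear in $v$, is at most $|v|$, and is unchanged by positive scaling of $z$. The logarithmic norm $\mu(A)=\lim_{s\searrow0}(\|I+sA\|-1)/s$ satisfies Lumer's formula [15],

$$\mu(A)=\sup_{|y|=1}[Ay,y].\tag{3}$$

It is convex and 1-Lipschitz, and it bounds the real parts of the eigenvalues of $A$ from above.

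For $k\ge0$, define

$$\omega(k)=\sup\Big\{\tfrac12|y-\nu|^2-k(1-\xi^Ty):\ |y|=|\nu|=1,\ \xi\in N(\nu)\Big\}\ge0.\tag{4}$$

We call the norm *2-uniformly convex with constant $\gamma$* if $\omega(\gamma)=0$. For $1<p\le2$, the function $\frac12|\cdot|_p^2$ is $(p-1)$-strongly convex with respect to $|\cdot|_p$ [16], so $\gamma=1/(p-1)$ works. For $2<p<\infty$, Clarkson's inequality [17] states that $|\frac{y+\nu}2|_p^p+|\frac{y-\nu}2|_p^p\le1$ for unit vectors. Hence

$$1-\xi^Ty\ \ge\ 2\Big(1-\Big|\frac{y+\nu}2\Big|_p\Big)\ \ge\ \frac2p\Big(\frac{|y-\nu|_p}2\Big)^p,\tag{5}$$

and $\omega(k)=O(k^{-2/(p-2)})$, with a constant depending only on $p$.

We use two standard results in finite dimensions.

- *Hahn–Banach sandwich theorem.* Let $\pi$ be sublinear, and let $\varphi$ be concave on a nonempty convex set $F$, with $\varphi\le\pi$ on $F$. Then some linear functional $w$ satisfies $w\le\pi$ everywhere and $\varphi\le w$ on $F$.
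- *Hoffman's bound* [18]. For each matrix $G$ there is a constant $c_G$ such that, whenever $\{u:Gu\le b\}$ is nonempty, its distance from any $\hat u$ is at most $c_G\max_i(G\hat u-b)_i^+$. The constant does not depend on $b$.

### B. Exponential Stability to a Known Trajectory

As in [1], consider $\dot x=f_t(x)$, with $f$ and $\partial f/\partial x$ continuous on $\mathbb R\times\mathbb R^n$. Let $x'$ be a trajectory on a nondegenerate interval $J$. The error obeys $\dot\varepsilon=g_t(\varepsilon)$, where

$$g_t(z)=f_t(x'(t)+z)-f_t(x'(t)).$$

A *convex tube* is a family of convex sets $X_t$, $t\in J$, such that $x'(t)\in\operatorname{int}X_t$ and $\{(t,x):x\in\operatorname{int}X_t\}$ is open in $J\times\mathbb R^n$. Examples are a fixed convex set with $x'$ in its interior, and the balls $B_R(x'(t))$.

The system is *uniformly exponentially stable (UES) to $x'$ at rate $c$* in the tube if (1) holds on $[t_0,t_1]\subseteq J$ for every trajectory that stays in the tube on that interval. Following [1], we allow $c$ to have either sign.

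The next lemma is the scalar criterion of [8, Thm. 33], adapted to tubes.

**Lemma 1.** *The system is UES to $x'$ at rate $c$ in a convex tube if and only if, for every $t\in J$, the map $g=g_t$ satisfies*

$$[g(z),z]\le c|z|\tag{6}$$

*for all nonzero $z\in X_t-x'(t)$.*

*Proof.* The right derivative of $|\varepsilon(t)|$ is $[g_t(\varepsilon),\varepsilon]$ when $\varepsilon\neq0$, and zero otherwise. Thus (6) implies (1) by Grönwall's inequality.

Conversely, let $t\in\operatorname{int}J$ and $x'(t)+z\in\operatorname{int}X_t$. The solution through this point remains in the tube for a short time, and differentiating (1) at its initial time gives (6). For fixed $z$, continuity in $t$ extends this to the endpoints of $J$. For a boundary point, apply the result to $sz$ and let $s\nearrow1$, using $N(sz)=N(z)$. ∎

## III. Lossless Linear Inclusions for Differentiable Mappings

In this section, $g:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $g(0)=0$. A *secant matrix* at $\varepsilon$ is any $A$ with $A\varepsilon=g(\varepsilon)$. Such matrices are called slopes in interval analysis [19]. By (3), a secant matrix with $\mu(A)\le c$ gives (6) at $\varepsilon$. We seek the converse, with $A$ close to $Dg(0)$.

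### A. The Damped Secant Jacobian

**Definition 1.** For $\varepsilon\ne0$, let $\nu=\varepsilon/|\varepsilon|$, choose $\xi\in N(\nu)$, and set $\Pi=I-\nu\xi^T$. The *damped secant Jacobian* with damping $\kappa\ge0$ is

$$S_\kappa g(\varepsilon)=Dg(\varepsilon)+\frac{g(\varepsilon)-Dg(\varepsilon)\varepsilon}{|\varepsilon|}\,\xi^T-\kappa\Pi.\tag{7}$$

We set $S_\kappa g(0)=Dg(0)$.

Since $\Pi\varepsilon=0$, this is a secant matrix for every $\kappa$. The rank-one term is a Broyden correction [14]. In the Euclidean norm, $S_0g$ is the local model of Teixeira and Żak [13]. The last term is an annihilator in the sense of [11]. The following theorem shows that damping proportional to the nonlinearity is enough.

**Theorem 1.** *Let $\rho=|\varepsilon|>0$. Suppose that $Dg$ is $H$-Lipschitz on $B_\rho(0)$ and that (6) holds for all $|z|=\rho$. For $k\ge0$ and $\kappa=(k+\frac12)H\rho$,*

$$\mu(S_\kappa g(\varepsilon))\le c+H\rho\,\omega(k),\qquad \|S_\kappa g(\varepsilon)-Dg(0)\|\le\big(2k+\tfrac52\big)H\rho .$$

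*Proof.* Put $v=g(\varepsilon)/\rho-Dg(\varepsilon)\nu$. Taylor expansion about $\varepsilon$, evaluated at $0$, gives $|v|\le H\rho/2$. Together with $\|\Pi\|\le2$, this proves the second bound.

For the first bound, take $|y|=1$ and $\zeta\in N(y)$. After replacing $(y,\zeta)$ by $(-y,-\zeta)$ if needed, we have $a:=1-\xi^Ty\in[0,1]$. By (7),

$$S_0g(\varepsilon)y=g(\varepsilon)/\rho+Dg(\varepsilon)(y-\nu)-av.$$

Taylor expansion about $\varepsilon$, now evaluated at $\rho y$, yields

$$\big|S_0g(\varepsilon)y-g(\rho y)/\rho\big|\le\tfrac12H\rho\big(|y-\nu|^2+a\big).\tag{8}$$

Since $\xi^Ty\ge0$ and $\zeta^T\nu\le1$,

$$\zeta^T\Pi y=1-(\zeta^T\nu)(\xi^Ty)\ge a.\tag{9}$$

Condition (6) at $\rho y$ gives $\zeta^Tg(\rho y)/\rho\le c$. Combining these inequalities,

$$\zeta^TS_\kappa g(\varepsilon)y\le c+H\rho\big(\tfrac12|y-\nu|^2-ka\big)\le c+H\rho\,\omega(k).$$

Formula (3) completes the proof. ∎

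In a 2-uniformly convex norm, the choice $k=\gamma$ incurs no loss. The formula is lossless in no other norm.

**Proposition 1.** *Suppose that, for some fixed $k$, the bound $\mu(S_\kappa g(\varepsilon))\le c$ holds for all data satisfying the hypotheses of Theorem 1 and all choices of $\xi$. Then the norm is 2-uniformly convex.*

*Proof.* Take unit vectors $\nu,y$, with $\xi\in N(\nu)$ and $\zeta\in N(y)$. Put $a=1-\xi^Ty$ and $b=1-\zeta^T\nu$. Both lie in $[0,2]$. Below, $C$ denotes constants depending only on $k$ and the norm.

Let $q(z)=|z-y|_2^2$ and $g(z)=-q(z)z$. Then (6) holds with $c=0$, and one constant $H$ serves on $B_1(0)$ for all $y$. We have

$$S_\kappa g(\nu)=-q(\nu)I-\nu\nabla q(\nu)^T\Pi-\kappa\Pi,\qquad \Pi y=y-\nu+a\nu .$$

Since $\nabla q(\nu)^T(y-\nu)=-2q(\nu)$,

$$0\ge\zeta^TS_\kappa g(\nu)y=-q(\nu)+(1-b)\big(2q(\nu)-a\nabla q(\nu)^T\nu\big)-\kappa(a+b-ab).$$

The right side is at least $q(\nu)-C(a+b)$. Hence $|y-\nu|^2\le C(a+b)$.

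To remove $b$, suppose that $y\neq-\nu$, and apply this estimate to $\nu$ and $\hat y=(\nu+y)/|\nu+y|$. Since $2-a\le|\nu+y|\le2$, the corresponding quantities satisfy $\hat a\le a/2$ and $\hat b\le a$. Also $|y-\nu|\le2|\hat y-\nu|+a$. Therefore $|y-\nu|^2\le Ca$. This is immediate for $y=-\nu$, so $\omega$ vanishes at a finite argument. ∎

### B. Continuously Differentiable Maps on Convex Sets

The $\ell_1$ and $\ell_\infty$ norms are not uniformly convex for $n\ge2$. We now give a second construction, which covers them and needs neither a Lipschitz Jacobian nor a ball as its domain.

**Theorem 2.** *Let $Y$ be convex, with $B_r(0)\subseteq Y$ and $r>0$. Suppose that (6) holds on $Y\setminus\{0\}$ and that $\|Dg(z)-Dg(0)\|\le h$ on $Y$. Fix $\varepsilon\in Y\setminus\{0\}$, and put $\lambda=2h(1+|\varepsilon|/r)$.*

*(i) In a weighted $\ell_p$ norm with $p\in\{1,2,\infty\}$, there is a secant matrix $A$ at $\varepsilon$ with*

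$$\mu(A)\le c,\qquad\|A-Dg(0)\|\le h+C_p\lambda.$$

*Here $C_\infty=1$, $C_2=\sqrt2$, and $C_1$ depends only on $n$.*

*(ii) In any norm, let $L>0$ satisfy $L\ge\|Dg(0)-cI\|+h$. For every $\kappa\ge L$, there is a secant matrix $A$ at $\varepsilon$ with*

$$\mu(A)\le c+L(L+\lambda)/\kappa,\qquad\|A-cI\|\le L+2\kappa.$$

*Proof.* Let $T=\int_0^1Dg(s\varepsilon)\,ds-cI$. Then $T+cI$ is a secant matrix within distance $h$ of $Dg(0)$. Let $d(y)$ be the distance from $y$ to the line $\mathbb R\varepsilon$. This is a seminorm, and $d(y)\le|y|$.

*Claim:*

$$[Ty,y]\le\lambda\,d(y)\quad\text{for all }y\ne0.\tag{10}$$

The map $z\mapsto g(z)-cz-Tz$ vanishes at $\varepsilon$ and is $2h$-Lipschitz on $Y$. Thus (6) gives $[Tz,z]\le2h|z-\varepsilon|$ on $Y\setminus\{0\}$.

Write $y=\alpha\varepsilon+u$ with $|u|=d(y)$. Both sides of (10) are even in $y$, so we may assume $\alpha\ge0$. Put $s=\alpha+|u|/r>0$. The point $z=y/s$ is a convex combination of $\varepsilon$ and a point of $B_r(0)$, so it lies in $Y$. Consequently,

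$$[Ty,y]=s[Tz,z]\le2h|y-s\varepsilon|=2h\Big|u-\frac{|u|}r\varepsilon\Big|\le\lambda\,d(y).$$

This proves the claim.

For (i), a change of coordinates removes the weight. It suffices to find $E$ with

$$E\varepsilon=0,\qquad\mu(T+E)\le0,\qquad\|E\|\le C_p\lambda,$$

and to take $A=T+E+cI$.

*Case $p=\infty$.* On the facet $F_i=\{y:y_i=1,\ |y|_\infty\le1\}$, inequality (10) gives $(Ty)_i\le\lambda d(y)$. The sandwich theorem provides $w_i$ such that $w_i^Ty\le\lambda d(y)$ everywhere and $(Ty)_i\le w_i^Ty$ on $F_i$. The first inequality forces $w_i^T\varepsilon=0$ and $|w_i|_1\le\lambda$. Let $E$ have rows $-w_i^T$. Then $E\varepsilon=0$, $\|E\|\le\lambda$, and

$$\mu(T+E)=\max_i\max_{y\in F_i}((T+E)y)_i\le0.$$

*Case $p=2$.* Let $\nu=\varepsilon/|\varepsilon|$ and $\Pi=I-\nu\nu^T$. Inequality (10) reads $y^TTy\le\lambda|y||\Pi y|$. In particular, $u^TTu\le\lambda|u|^2$ on $\nu^\perp$. Therefore

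$$\varphi(u)=(\nu+u)^TT(\nu+u)-\lambda|u|^2$$

is concave on $\nu^\perp$. It also satisfies $\varphi(u)\le\lambda|u|(|\nu+u|-|u|)\le\lambda|u|$. The sandwich theorem gives $w\in\nu^\perp$ with $|w|\le\lambda$ and $\varphi(u)\le w^Tu$.

Set $E=-\nu w^T-\lambda\Pi$. Then $E\varepsilon=0$, $\|E\|\le\sqrt2\lambda$, and

$$(\nu+u)^T(T+E)(\nu+u)=\varphi(u)-w^Tu\le0.$$

The multiples of the vectors $\nu+u$ are dense in $\mathbb R^n$, so $\mu(T+E)\le0$.

*Case $p=1$.* After a signed permutation, $\varepsilon_1\ge\dots\ge\varepsilon_m>0$ and the other coordinates vanish. For $k\le m$, let $z_k=\sum_{i\le k}\varepsilon_ie_i$. Consider the polyhedral cones

$$\mathcal C_k=\Big\{v:\sum_{i\le k}v_i+\sum_{i>k}|v_i|\le0\Big\},\qquad \mathcal D_k=\Big\{v:v_k+\sum_{i\ne k}|v_i|\le0\Big\}.$$

Their defining expressions are $[v,z_k]$ and $[v,e_k]$, respectively. A matrix has nonpositive logarithmic norm exactly when its $k$th column lies in $\mathcal D_k$ for every $k$.

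For $k\ge2$ and $v\in\mathcal C_k$, the system

$$u\in\mathcal C_{k-1},\qquad v-u\in\mathcal D_k\tag{11}$$

is feasible. Indeed, take $u=v$ if $v_k\ge0$, and $u=v-v_k(e_k-e_1)$ otherwise. Written as linear inequalities in $u$, it has a coefficient matrix depending only on $k$ and $n$. By Hoffman's bound, there is $\chi_n$ such that every $\hat u$ lies within distance

$$\chi_n\big([\hat u,z_{k-1}]^++[v-\hat u,e_k]^+\big)$$

of a solution of (11).

We construct $u_k\in\mathcal C_k$ with $|u_k-Tz_k|\le b_k\lambda\varepsilon_k$ by downward induction. Begin with $b_m=0$ and $u_m=T\varepsilon$, which lies in $\mathcal C_m$ by (10). Given $u_k$ with $k\ge2$, take $v=u_k$ and $\hat u=Tz_{k-1}$. By (10),

$$[\hat u,z_{k-1}]\le\lambda|\varepsilon-z_{k-1}|\le n\lambda\varepsilon_k,$$

$$[v-\hat u,e_k]\le\varepsilon_k[Te_k,e_k]+|u_k-Tz_k|\le(1+b_k)\lambda\varepsilon_k.$$

Put $b_{k-1}=\chi_n(n+1+b_k)$. We obtain $u_{k-1}\in\mathcal C_{k-1}$ with $u_k-u_{k-1}\in\mathcal D_k$ and

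$$|u_{k-1}-Tz_{k-1}|\le b_{k-1}\lambda\varepsilon_k.\tag{12}$$

Since $\varepsilon_k\le\varepsilon_{k-1}$, the induction continues.

Set $u_0=0$ and $b_0=0$. Define the $k$th column of $T+E$ to be $(u_k-u_{k-1})/\varepsilon_k$ for $k\le m$, and $Te_k-\lambda e_k$ for $k>m$. Each column lies in its cone $\mathcal D_k$. Here we use $\mathcal C_1=\mathcal D_1$ for $k=1$, and (10) for $k>m$. Telescoping gives $(T+E)\varepsilon=u_m=T\varepsilon$. Finally, (12) gives $|Ee_k|\le(b_k+b_{k-1})\lambda$ for $k\le m$, while $|Ee_k|=\lambda$ for $k>m$. The $b_k$ are bounded in terms of $n$, which proves (i).

For (ii), note that $\|T\|\le L$. Let $\nu=\varepsilon/|\varepsilon|$ and $y(s)=e^{sT}\nu$. By (10), the right derivative of $|y(s)|$ is at most $\lambda|y(s)-\nu|\le\lambda(e^{Ls}-1)$. Also $|y(s)-\nu-sT\nu|\le e^{Ls}-1-Ls$. For $0\le Ls\le1$, it follows that

$$|\nu+sT\nu|\le1+(1+\lambda/L)(e^{Ls}-1-Ls)\le1+L(L+\lambda)s^2.$$

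Choose $\xi\in N(\nu)$ and set $A=(c-\kappa)I+(\kappa\nu+T\nu)\xi^T$. This is a secant matrix, and $\|A-cI\|\le L+2\kappa$. Taking $s=1/\kappa$ gives

$$\mu(A)\le c-\kappa+|\kappa\nu+T\nu|\le c+L(L+\lambda)/\kappa.\qquad∎$$

The last step estimates a forward Euler step, a familiar device in set invariance [20]. Its radius depends on the linear part of $g$, unlike the radii in Theorem 1 and part (i).

## IV. Lossless Contraction Analysis to Known Trajectories

A *secant family* on a tube is a choice of matrices satisfying

$$f_t(x)-f_t(x'(t))=A(t,x)(x-x'(t)),\qquad t\in J,\ x\in X_t.$$

It defines the LDI $\dot\varepsilon\in\mathcal A_t\varepsilon$ with $\mathcal A_t=A(t,X_t)$. No continuity of $A$ is required. Conversely, any linear inclusion for $f_t(x)-f_t(x'(t))$ that is valid throughout the tube contains a secant family.

### A. Necessary and Sufficient Conditions

**Theorem 3.** *Consider the system of Section II-B, a convex tube $(X_t)$ around $x'$, and $c\in\mathbb R$.*

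*(i) Let the norm be a weighted $\ell_p$ norm with $p\in\{1,2,\infty\}$. The system is UES to $x'$ at rate $c$ if and only if some secant family satisfies*

$$\sup_{t\in J,\ x\in X_t}\mu(A(t,x))\le c.$$

*If $B_{r_t}(x'(t))\subseteq X_t\subseteq B_{R_t}(x'(t))$ with $0<r_t\le R_t<\infty$, the family can be chosen so that, with $C_p$ as in Theorem 2,*

$$\|A(t,x)-Df_t(x'(t))\|\le(1+4C_p)\frac{R_t}{r_t}\sup_{z\in X_t}\|Df_t(z)-Df_t(x'(t))\|.\tag{13}$$

*(ii) Let the norm be 2-uniformly convex with constant $\gamma$. Let each $X_t$ be a ball centered at $x'(t)$, or $\mathbb R^n$, and let $Df_t$ be $H_t$-Lipschitz on $X_t$. Put $\kappa(t,x)=(\gamma+\frac12)H_t|x-x'(t)|$. The system is UES to $x'$ at rate $c$ if and only if*

$$\sup_{t\in J,\ x\in X_t}\mu\big(S_{\kappa(t,x)}g_t(x-x'(t))\big)\le c.$$

*These matrices lie within $(2\gamma+\frac52)H_t|x-x'(t)|$ of $Df_t(x'(t))$.*

*(iii) In any norm, the system is UES to $x'$ at rate $c$ if and only if, for every $\eta>0$, some secant family satisfies $\sup\mu(A(t,x))\le c+\eta$. If the radii in (i) can be chosen constant and $Df_t$ is bounded on the tube uniformly in $t$, the family can be taken inside one polytope whose vertices satisfy $\mu\le c+\eta$.*

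*Proof.* In each part, the matrix condition implies (6) by (3), after letting $\eta\searrow0$ in (iii). Lemma 1 then gives UES.

Conversely, assume UES, so that each $g_t$ satisfies (6). Substituting $z=sy$ and letting $s\searrow0$ shows that $\mu(Df_t(x'(t)))\le c$. We use this matrix at $x=x'(t)$.

At all other points, (ii) follows from Theorem 1 with $k=\gamma$. For (i) and (iii), apply Theorem 2 with $Y=X_t-x'(t)$. If this set is unbounded, first intersect it with a ball about $0$ containing $x-x'(t)$, so that $h$ is finite. Bound (13) follows from $\lambda\le4hR_t/r_t$.

Under the uniform assumptions of (iii), a single $\kappa$ gives a bounded family with $\mu\le c+\eta/2$. Its closed convex hull is compact and obeys the same bound. Enclose this hull in a polytope contained in its $\eta/2$-neighborhood, and use that $\mu$ is 1-Lipschitz. ∎

**Remark 1 (Comparison to the mixed Jacobian).** The hypothesis of [1, Thm. 2] implies UES, for any ordering of the variables and any basis. So does the classical Jacobian condition. Under the assumptions of (i) or (ii), Theorem 3 therefore certifies every rate that any of these tests certifies in the same norm, and no further improvement of the rate in (1) is possible. The sufficient condition of [1] allows arbitrary domains, whereas our converses use convexity.

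**Remark 2 (Computing the matrices).** The best rate need not be known in advance. In (ii), the formula does not involve $c$. In (i), one may minimize $\mu(A)$ at each $(t,x)$, subject to the secant equation and (13). This is a linear program for $p\in\{1,\infty\}$ and a semidefinite program for $p=2$. As in [1], the supremum over the domain must still be bounded.

### B. Analytical Examples

**Example 1.** Let $\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and consider

$$\dot x=-x+Q(x),\qquad Q(x)=x_1\Omega x,$$

with $x'=0$ on the Euclidean disk of radius $R$. Since $DQ(x)y=y_1\Omega x+x_1\Omega y$, we may take $H=2$ and $\kappa=3|x|_2$. In the orthonormal frame $(\nu,\Omega\nu)$,

$$S_\kappa f(x)=-I+\begin{bmatrix}0&-x_1\\x_1&-x_2-\kappa\end{bmatrix}.$$

Its Euclidean logarithmic norm is $-1$, so Theorem 3(ii) gives the rate $-1$ for every $R$.

The Jacobian at $(0,-R)$ has the eigenvalue $R-1$. Thus the classical bound is at least $R-1$ in every norm.

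Now take any basis $v_1,v_2$, scaled so that $v_1=(\cos\phi,\sin\phi)$. At $x=\pm Rv_1$, the mixed Jacobians of [1, Def. 1 and Rem. 5] are $-I\pm RG(s)$, $s\in[0,1]$, where

$$G(s)v_1=sDQ(v_1)v_1,\qquad G(s)v_2=DQ(v_1)v_2.$$

In the frame $(v_1,\Omega v_1)$,

$$G(s)=\begin{bmatrix}0&-\cos\phi\\2s\cos\phi&*\end{bmatrix},\qquad\operatorname{tr}G(1)=-\sin\phi.$$

One of $\pm G(1)$ therefore has an eigenvalue with real part at least $|\sin\phi|/2$. The convex hull of the matrices $\pm G(s)$ also contains $\pm\frac14(G(1)-3G(0))$. These two matrices are symmetric, with off-diagonal entries $\pm\frac12\cos\phi$, so one has an eigenvalue at least $|\cos\phi|/2$. By convexity of $\mu$, the mixed Jacobian bound is at least $-1+R/\sqrt8$ in every norm and basis.

**Example 2.** The system $\dot x=(-x_2^3,\ x_1^3)$ conserves $|x|_4$, so it is UES to the origin at rate $0$ in that norm. Every secant matrix at $e_1$ satisfies $Ae_1=e_2$. For $y=(1,s)$, the quantity $[Ay,y]$ is a positive multiple of

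$$sA_{12}+s^3+s^4A_{22}.$$

This polynomial takes positive values near $s=0$, whatever $A_{12}$ and $A_{22}$ are. Hence $\mu(A)>0$, and the slack $\eta$ in Theorem 3(iii) cannot be removed in general.

### C. The Optimal Loss in the $\ell_p$-Norms

We now compare our constructions with all LDIs of a given radius. Fix the $\ell_p$ norm and $X=B_1(0)$. Consider autonomous $C^1$ systems with $f(0)=0$ that are UES to the origin at rate $c$ in $X$. The *loss at radius $K$* is

$$\sup_{x\in X}\ \inf\big\{\mu(A)-c:\ Ax=f(x),\ \|A-Df(0)\|\le K\big\}.$$

Let $\Lambda_p^0(K)$ be its supremum over all such pairs $(f,c)$ with $\|Df-Df(0)\|\le1$ on $X$. Let $\Lambda^1_p(K)$ be its supremum over those with $Df$ 1-Lipschitz on $X$. Both functions are nonincreasing, and $0\le\Lambda^1_p\le\Lambda^0_p$.

**Theorem 4.** *Let $n\ge2$ and $1\le p\le\infty$.*

*(i) $\Lambda^0_p(K)=0$ for some finite $K$ if and only if $p\in\{1,2,\infty\}$.*

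*(ii) $\Lambda^1_p(K)=0$ for some finite $K$ if and only if $p\in[1,2]\cup\{\infty\}$.*

*(iii) For $2<p<\infty$, as $K\to\infty$,*

$$\Lambda_p^0(K)=\Theta\big(K^{-1/(p-1)}\big),\qquad\Lambda_p^1(K)=\Theta\big(K^{-2/(p-2)}\big),$$

*with constants depending only on $p$. The damped secant Jacobian attains the second order.*

*Proof.* *Upper bounds.* The "if" statements follow from Theorem 3(i) and (ii). Let $2<p<\infty$. Theorem 1 with $2k+\frac52=K$, together with (5), gives the upper bound on $\Lambda_p^1$.

For $\Lambda^0_p$, take $T$ from the proof of Theorem 2, where now $\lambda\le4$. Let $A=T+cI-\kappa\Pi$ with $1+2\kappa=K$. This is a secant matrix within $K$ of $Df(0)$. By (5), (9) and (10),

$$\mu(A)-c\le\sup_{s\ge0}\Big(4s-\frac{2\kappa}p(s/2)^p\Big)=O\big(K^{-1/(p-1)}\big).$$

*Lower bounds.* Let $1<p<\infty$ with $p\ne2$, and define the positive constants

$$a=\frac{|2^{p-1}-2|}3,\qquad\theta=\frac a8\Big(\frac a{2^{p+2}}\Big)^{p-1},\qquad\tau=\theta^{1/(p-1)}.$$

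For $0<\eta\le1/8$, put $\beta=\eta^p$ and

$$T=\eta\,e_2e_1^T-(I-e_1e_1^T)-\theta\beta I,\qquad\psi(s)=\frac{2s^2}{s^2+\tau^2/4},$$

$$q(z)=\beta\big(4(1-z_1)^2+\psi(z_2/\eta)\big),\qquad f(z)=Tz-q(z)z.$$

We verify three properties.

*(a) The system is UES at rate $0$.* Let $y=z/|z|$ and $\sigma=|y_2|/\eta$. The element of $N(y)$ has entries $\operatorname{sgn}(y_i)|y_i|^{p-1}$, so

$$\frac{[f(z),z]}{|z|}\le\beta(\sigma^{p-1}-\sigma^p-\theta)-q(z).$$

The first term is always at most $\beta$, and it is nonpositive if $\sigma\le\tau$. Suppose that $\sigma>\tau$. If $z_1\le1/2$, then $q(z)\ge\beta$. Otherwise $|z|>1/2$, so $|z_2|/\eta>\tau/2$, and again $q(z)\ge\beta$. Thus (6) holds with $c=0$.

*(b) On $X$, we have $\|Df-Df(0)\|\le C\eta^{p-1}$, and $Df$ is $C\eta^{p-2}$-Lipschitz, with $C$ depending only on $p$.* Indeed, $Df(z)=T-q(z)I-z\nabla q(z)^T$. The function $q$ involves only two coordinates. On $X$, it is $O(\beta)$, its first derivatives are $O(\beta/\eta)$, and its second derivatives are $O(\beta/\eta^2)$.

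*(c) If $Ae_1=f(e_1)$ and $\|A-Df(0)\|\le1/2$, then $\mu(A)\ge\theta\beta$.* Put $E=A-T$. Since $q(e_1)=0$ and $Df(0)=T-4\beta I$, we have $Ee_1=0$ and $|E_{22}|\le\frac12+4\beta\le1$. Testing (3) in the direction $e_1+se_2$ gives

$$(\mu(A)+\theta\beta)(1+|s|^p)\ge\eta\operatorname{sgn}(s)|s|^{p-1}+sE_{12}-2|s|^p.\tag{14}$$

Let $s_0=a\eta/2^{p+2}\le1/2$. If $p>2$, average (14) at $s=2s_0$ and $s=-s_0$, with weights $1/3$ and $2/3$. If $p<2$, use the negatives of these points. The term in $E_{12}$ cancels, and the averaged right side is at least

$$\eta as_0^{p-1}-2(2s_0)^p=\tfrac12\eta as_0^{p-1}=4\theta\beta.$$

The average of $1+|s|^p$ lies in $[1,2]$. Hence $\mu(A)+\theta\beta\ge2\theta\beta$, proving (c).

Now consider the vector field $2Kf$ for large $K$. By (a) and (c), its loss at radius $K$ is at least $2K\theta\eta^p$. By (b), the choice $\eta=(2CK)^{-1/(p-1)}$ makes it admissible for $\Lambda^0_p$, so $\Lambda^0_p(K)\ge\theta\eta/C$. If $p>2$, the choice $\eta=(2CK)^{-1/(p-2)}$ makes it admissible for $\Lambda^1_p$, so $\Lambda^1_p(K)\ge\theta\eta^2/C$. These are the lower bounds in (iii). By monotonicity in $K$, they also prove both "only if" statements. ∎

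## V. Application to Ellipsoidal Reachability

Suppose that (1) holds in the norm $|z|_P=(z^TPz)^{1/2}$. Then the ellipsoids $\{x:|x-x'(t)|_P\le e^{c(t-t_0)}r_0\}$ contain all trajectories starting in the initial ellipsoid, for as long as they remain in the interior of the tube. The algorithm in [1] selects $P$ through linear matrix inequalities (LMIs) on the mixed Jacobians.

Formula (7) depends on the norm, so substituting $|\cdot|_P$ into it would destroy linearity in $P$. We avoid this by forming (7) in a fixed Euclidean norm and moving the damping to the right side. A linear change of coordinates extends the result to a tube of any fixed ellipsoidal shape.

**Corollary 1.** *Let $X_t$ be the Euclidean ball of radius $R$ about $x'(t)$, and let $Df_t$ be $H$-Lipschitz on $X_t$ in the Euclidean norm. Form $S=S_0g_t(\varepsilon)$ and $\Pi$ in that norm. For $0\prec P\preceq I$, consider*

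$$S^TP+PS\preceq2cP+3H|\varepsilon|_2\,\Pi.\tag{15}$$

*(i) The system is UES to $x'$ at rate $c$ in $|\cdot|_P$ if and only if (15) holds for all $t\in J$ and $0<|\varepsilon|_2\le R$.*

*(ii) Let $0<\delta\le1$, and let $Z\subseteq B_R(0)\setminus\{0\}$. Suppose that each nonzero $z\in B_R(0)$ makes an angle at most $\delta$ with some $\varepsilon\in Z$ satisfying $\big||z|_2-|\varepsilon|_2\big|\le2R\delta^2$. If (15) holds for all $t\in J$ and $\varepsilon\in Z$, then the system is UES to $x'$ in $|\cdot|_P$ at rate $c+4HR\delta^2/\lambda_{\min}(P)$.*

*Proof.* Let $\rho=|\varepsilon|_2$ and $\nu=\varepsilon/\rho$. For $|y|_2=1$ with $\nu^Ty\ge0$, the number $a=1-\nu^Ty$ satisfies $|y-\nu|_2^2=2a$ and $a\le y^T\Pi y$. Since $|Py|_2\le1$, estimate (8) gives

$$\big|y^TPSy-y^TPg_t(\rho y)/\rho\big|\le\tfrac32H\rho\,y^T\Pi y.\tag{16}$$

By Lemma 1, UES is equivalent to $z^TPg_t(z)\le c\,z^TPz$ on $B_R(0)$. This inequality and (16) imply (15), because quadratic forms are even. Conversely, evaluating (15) on $\varepsilon$ recovers the inequality. This proves (i).

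For (ii), write $z=\rho'y$ with $\rho'=|z|_2$, and choose $\varepsilon\in Z$ as in the statement. Then $y^T\Pi y\le\delta^2$, so (15) and (16) yield

$$y^TPg_t(\rho y)/\rho\le c\,y^TPy+3HR\delta^2.$$

The function $\rho\mapsto g_t(\rho y)/\rho=\int_0^1Dg_t(s\rho y)y\,ds$ is $H/2$-Lipschitz. Replacing $\rho$ by $\rho'$ therefore adds at most $HR\delta^2$. Now use $y^TPy\ge\lambda_{\min}(P)$ and Lemma 1. ∎

For fixed $c$, condition (15) is linear in $P$ and excludes no valid normalized $P$. At an equilibrium of an autonomous system, part (ii) gives finitely many LMIs and an explicit error bound. For fixed $n$, a set $Z$ of size $O(\delta^{-(n+1)})$ suffices, so this sampled test is suited to low dimensions.

## VI. Conclusion

On convex tubes, in weighted $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, a suitably chosen LDI turns the logarithmic norm test for exponential stability to a known trajectory into a necessary and sufficient condition. On bounded tubes, its radius is controlled by that of the Jacobian set. For $n\ge2$, no other $\ell_p$ norm admits this guarantee for all $C^1$ systems. For Lipschitz Jacobians on balls, the damped secant Jacobian is lossless in every 2-uniformly convex norm and has the optimal worst-case order of loss for $2<p<\infty$. We have not determined whether the $\ell_1$ constant can be made independent of the dimension, or whether Theorem 2(i) extends to all polyhedral norms.
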